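# Distributional Advice without Independence: Prophet Inequalities for Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Online selection from samples is well understood when the arriving values are independent. Under arbitrary correlations, no bounded competitive ratio is possible even if the distribution is known. We show that log-concavity of the joint distribution can replace independence, however strong the correlations are.

For every matroid and every log-concave distribution of nonnegative values, one sample suffices to be 15-competitive against the prophet, in any arrival order. For combinatorial auctions with $m$ items and XOS buyers whose clause weights are jointly log-concave, $O(\log^2 m)$ samples give a constant ratio. The same holds for matchings in graphs and in hypergraphs of bounded rank. Some constant loss is unavoidable: even for selecting one of $n$ values, coming within a fixed factor $1+\varepsilon_0$ of the best online strategy requires $2^{\Omega(n)}$ samples.

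## 1. Introduction

Past inputs are the most common form of advice available to an online algorithm. Diakonikolas, Kontonis, Tzamos, Vakilian, and Zarifis (2021) modeled this by adding sample access to the diffuse adversary of Koutsoupias and Papadimitriou (2000). They observed that samples cannot improve worst-case ratios without a structural assumption, and they identified log-concavity as a sufficient one. Their results concern one-dimensional distributions: one log-concave variable in ski-rental, and $n$ independent ones in the prophet inequality.

Log-concavity is also a standard model of dependent, high-dimensional data. It includes Gaussians with any covariance restricted to the positive orthant, uniform distributions on convex bodies, and linear factor models with log-concave factors. These are natural descriptions of bids driven by common market conditions. Existing analyses of combinatorial prophet inequalities do not cover them. Those analyses resample one buyer while keeping the others fixed, or pay for the extent to which this is impossible. In a log-concave vector, each coordinate may be determined by the others.

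This paper shows that log-concavity alone gives constant competitive ratios in two central settings of online selection, matroids and XOS auctions. Very few samples are needed.

### 1.1. Problem Statement

There are $n$ elements and a known downward-closed family $\mathcal F\subseteq 2^{[n]}$ of feasible sets. For $x\in\mathbb R^n_+$, write $x(F)=\sum_{e\in F}x_e$ and
$$f(x)=\max_{F\in\mathcal F}x(F).$$
A value vector $X$ is drawn from an unknown distribution $D$ on $\mathbb R^n_+$. Its coordinates are revealed online. The algorithm accepts or rejects elements irrevocably on arrival, and the accepted set must be feasible.

The advice consists of independent samples from $D$. One sample is a full vector in $\mathbb R^n_+$. We write $\mathrm{gain}(\mathcal A;D)$ for the expected value accepted by $\mathcal A$, where the expectation covers the samples, the input, and the coins of $\mathcal A$.

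**Benchmarks.** Let $\mathrm{OPT}_D$ be the gain of the best online strategy that knows $D$, and let $\mathrm{PRO}_D=\mathbf E[f(X)]$ be the gain of the prophet. An algorithm is *$\beta$-consistent* on $D$ if $\mathrm{OPT}_D\le\beta\,\mathrm{gain}(\mathcal A;D)$. It is *$\beta$-competitive* if $\mathrm{PRO}_D\le\beta\,\mathrm{gain}(\mathcal A;D)$, which is the stronger requirement. We study the following question.

*Does log-concavity, with no independence assumption, make good online algorithms learnable from few samples?*

### 1.2. Our Results

For unrestricted $D$, the ratio $\mathrm{PRO}_D/\mathrm{OPT}_D$ can approach $n$ already in the *single-choice* problem, where at most one element is accepted (Hill & Kertz, 1992). Two further obstacles limit what one can hope to prove (see Section 4).

**Observation 1.1.** *(a) In the single-choice problem, $\mathrm{PRO}_D/\mathrm{OPT}_D$ can be $\Omega(\log\log n)$ even if every coordinate is a standard exponential. (b) For general downward-closed families, it can be $\Omega(\sqrt{\log n})$ even if the coordinates are i.i.d. and log-concave.*

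A constant ratio therefore needs an assumption on the joint distribution and some structure in the constraints.

**Definition 1.2** (Log-Concave Distributions)**.** *A distribution on $\mathbb R^n$ is log-concave if, on the affine hull of its support, it has a density whose logarithm is concave (with $-\infty$ allowed). Point masses are included.*

**Matroids.** Our first algorithm reads its prices directly from one sample.

**Result 1.** *For every matroid, there is a polynomial-time algorithm that draws one sample and is $15$-competitive on every log-concave distribution. The arrival order may depend on the values, the sample, and the algorithm's coins (see Theorem 2.3).*

The algorithm makes take-it-or-leave-it offers, and the bound holds for the sum of the accepted prices. It is thus a truthful mechanism whose expected *revenue* is at least $1/15$ of the expected optimal *welfare*. The guarantee degrades gradually under adversarial perturbations of the values and the advice (Section 2.3).

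The proof rests on a general inequality. If $X,X'$ are independent draws from $D$ and $X\wedge X'$ is their coordinatewise minimum, then $\mathbf E f(X\wedge X')\ge\frac14\mathbf E f(X)$ for every $\mathcal F$. The sample and the input share a good solution, even when their optimal solutions are disjoint.

**Combinatorial Auctions.** When buyers choose among bundles, an item may be valuable only rarely, and earlier buyers may want it on exactly those occasions. We show that log-concavity limits this effect. If an item is needed at a given value scale with probability $q$, it is enough to reserve an $O(\sqrt q)$ fraction of it for that scale. These fractions have a bounded sum over the relevant scales.

**Result 2.** *For XOS buyers with jointly log-concave clause weights and $m\geq 2$ items, there is an $O(1)$-competitive algorithm that draws $O(\log^2 m)$ samples. If values attach to sets of at most $d$ items, as in hypergraph matching, the ratio is $O(d^3\log 2d)$ with $\mathrm{poly}(d)\log^2 m$ samples (see Theorem 3.1).*

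Neither bound depends on the number of buyers or clauses. We have not optimized the constants. Subadditive buyers, general matroid intersections, and a single-sample version of Result 2 remain open.

**Near-Optimal Consistency.** For independent log-concave values in the single-choice problem, Diakonikolas et al. obtain $(1+\varepsilon)$-consistency from $\mathrm{poly}(n/\varepsilon)$ samples. This guarantee does not survive correlation.

**Result 3.** *There is an absolute constant $\varepsilon_0>0$ such that $(1+\varepsilon_0)$-consistency on all log-concave distributions requires $2^{\Omega(n)}$ samples, even in the single-choice problem (see Theorem 2.6).*

*Table 1.* Guarantees under jointly log-concave values. The first two columns of bounds describe our algorithms. The last is a lower bound for all algorithms.

| | Ratio against prophet | Samples used | Samples needed for $(1+\varepsilon_0)$-consistency |
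|---|---|---|---|
| Matroids | $15$ | $1$ | $2^{\Omega(n)}$ |
| XOS auctions | $O(1)$ | $O(\log^2 m)$ | $2^{\Omega(n)}$ |
| Sets of at most $d$ items | $O(d^3\log 2d)$ | $\mathrm{poly}(d)\log^2 m$ | $2^{\Omega(n)}$ |

### 1.3. Related Work

**Independent Values.** With known product distributions, ratio $2$ is achievable for matroids (Kleinberg & Weinberg, 2012) and XOS auctions (Feldman, Gravin, & Lucier, 2015). Azar et al. (2014) initiated the study of sample access. One sample now gives a constant ratio for XOS buyers (Dütting et al., 2024) and subadditive buyers (Chawla & Dang, 2026). For matroids, one sample gives ratio $2$ in a fixed order (Abdi et al., 2026), and ratio $2^{310}$ when the order may depend on everything (OpenAI, 2026). These results allow arbitrary marginals and require independence. Dhangwatnotai et al. (2015) extract a constant fraction of welfare as revenue from a single sample, for independent bidders with monotone hazard rates.

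**Correlated Values.** Most known bounds grow with a measure of dependence. For nonnegative linear images of independent variables, the single-choice ratio is governed by the sparsity of the matrix (Immorlica et al., 2020). When those variables are log-concave, Result 1 removes this dependence for all matroids. For Markov random fields of weighted degree $\Delta$, the single-choice ratio is $\Theta(\Delta)$ (Livanos et al., 2024). Gao et al. (2025) obtain $O(\Delta)$ for XOS buyers and $O(d^2(\Delta+\log d))$ for hypergraph matching, given the distribution. That model is incomparable to ours, and $\Delta$ is already infinite for the uniform distribution on a simplex. For mixtures of product distributions, the ratio is linear in the number of components (AmaniHamedani et al., 2026). Pairwise independence does not give a constant ratio for general matroids (Dughmi et al., 2024).

**Comparison with (Diakonikolas et al., 2021).** We take the advice model and the choice of log-concavity from that work. Its prophet algorithm selects one of $n$ independent values by estimating the thresholds of a dynamic program. With correlations, those thresholds become functions of the whole history, and Result 3 shows that they cannot be learned from few samples. Standard facts give two weaker bounds in our model. Selecting the best set for the mean vector is $O(\log n)$-competitive, and for a single choice, Borell's lemma implies that a fixed threshold is $O(1)$-competitive. We know of no earlier constant bound for general matroids or auctions.

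## 2. Matroid Prophet Inequality

Section 2.1 proves the inequality for $X\wedge X'$, and Section 2.2 derives Result 1 from it. Section 2.3 treats robustness, and Section 2.4 proves Result 3.

### 2.1. Overlap of Independent Log-Concave Vectors

We use the following standard properties.

**Fact 2.1.**

1. *Products and affine images of log-concave distributions are log-concave.*
2. *The conditional law of a log-concave vector, given a linear image of it, is almost surely log-concave.*
3. *If $Z\ge0$ is a log-concave real variable, then $\Pr[Z<\varepsilon\,\mathbf EZ]\le\varepsilon$ for $\varepsilon\in[0,1]$.*
4. *There is an absolute constant $\kappa\ge1$ such that $\mathbf E\|Z\|^2\le\kappa(\mathbf E\|Z\|)^2$ for every log-concave vector $Z$ and every seminorm.*

Item 1 is due to Prékopa (1973). Item 2 holds because the conditional density is proportional to the restriction of the density to an affine subspace. For Item 3, the function $t\mapsto\Pr[Z\ge t]$ is log-concave, equals $1$ at $0$, and is at least $1/\mathrm e$ at $\mathbf EZ$ (Lovász & Vempala, 2007). It is therefore at least $\mathrm e^{-\varepsilon}\ge1-\varepsilon$ at $\varepsilon\,\mathbf EZ$. Item 4 follows from Borell's lemma (Borell, 1974). It applies to $f$, which agrees on $\mathbb R^n_+$ with the seminorm $x\mapsto f(|x|)$.

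**Lemma 2.2** (Overlap)**.** *Let $X,X'$ be independent draws from a log-concave distribution on $\mathbb R^n_+$. For every family $\mathcal F$,*
$$\mathbf E f(X\wedge X')\ \ge\ \tfrac14\,\mathbf E f(X+X')\ \ge\ \tfrac14\,\mathbf E f(X).$$

*Proof.* Condition on $S=X+X'$ and fix an element $e$. By Fact 2.1, the conditional law of $X_e$ is log-concave. It is supported on $[0,S_e]$. It is symmetric about $S_e/2$, because exchanging $X$ and $X'$ preserves $S$.

Hence $|X_e-S_e/2|$ is either identically zero or has a nonincreasing density on $[0,S_e/2]$. In both cases its conditional mean is at most $S_e/4$. Since $\min(X_e,X'_e)=S_e/2-|X_e-S_e/2|$, we obtain
$$\mathbf E[\min(X_e,X'_e)\mid S]\ge S_e/4 .$$
Sum this over a feasible set that attains $f(S)$, chosen as a function of $S$. This gives $\mathbf E[f(X\wedge X')\mid S]\ge f(S)/4$. Finally, $f(S)\ge f(X)$. □

### 2.2. Multiplicative Guarantee from One Sample

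Let $\mathcal F$ be the independent sets of a matroid with rank function $\mathrm{rk}$. Algorithm 1 forms geometric buckets and runs greedy in each bucket after contracting the higher ones. This device comes from matroid secretary algorithms (Feldman, Svensson, & Zenklusen, 2015). Here the buckets are determined by the sample.

> **Algorithm 1** Prices from one sample
>
> **Input:** a sample $y\in\mathbb R^n_+$, a parameter $R>1$, and online values $x_e$
>
> 1. Draw $\xi$ uniformly from $[0,1)$. Set $t_\ell=R^{\ell+\xi}$ for $\ell\in\mathbb Z$.
> 2. Set $E_\ell=\{e:t_\ell\le y_e<t_{\ell+1}\}$, $H_\ell=\{e:y_e\ge t_{\ell+1}\}$, and $I_\ell=\emptyset$.
> 3. When $e\in E_\ell$ arrives and is not spanned by $H_\ell\cup I_\ell$, offer it the price $t_\ell$. If $x_e\ge t_\ell$, accept $e$ and add it to $I_\ell$.
> 4. Reject all other elements.

**Theorem 2.3.** *For every matroid and every log-concave $D$ on $\mathbb R^n_+$, Algorithm 1 with $R=16$ accepts an independent set. The expected sum of the accepted prices, and hence the gain, is at least $\mathrm{PRO}_D/15$. The arrival order may depend on $x$, $y$, and $\xi$.*

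*Proof.* We first prove a bound that holds for arbitrary advice.

**Claim 2.4.** *For all $x,y\in\mathbb R^n_+$, the accepted set is independent and*
$$\mathbf E_\xi\sum_\ell t_\ell|I_\ell|\ \ge\ \frac{f(x\wedge y)-f(y)/R}{\ln R}.$$

*Proof.* The set $I_\ell$ is independent after contracting $H_\ell$, and $H_\ell$ contains $I_{\ell'}$ for every $\ell'>\ell$. Downward induction over the nonempty buckets shows that $\bigcup_\ell I_\ell$ is independent.

Consider an element with $\min(x_e,y_e)\ge t_\ell$. It lies in $H_\ell$ or in $E_\ell$. In the second case it was either accepted or already spanned by $H_\ell\cup I_\ell$. So, whatever the order, the final set $H_\ell\cup I_\ell$ spans all such elements. Therefore
$$|I_\ell|\ \ge\ \mathrm{rk}\{e:(x\wedge y)_e\ge t_\ell\}-\mathrm{rk}\{e:y_e\ge Rt_\ell\}.$$
For every integrable $g$ on $(0,\infty)$,
$$\mathbf E_\xi\sum_\ell t_\ell\,g(t_\ell)=\int_{-\infty}^{\infty}R^u g(R^u)\,du=\frac1{\ln R}\int_0^\infty g(t)\,dt .$$
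The claim now follows from the identity $f(w)=\int_0^\infty\mathrm{rk}\{e:w_e\ge t\}\,dt$, which expresses the optimality of the matroid greedy algorithm. □

Apply Claim 2.4 with the input $x=X$ and the sample $y=X'$. By Lemma 2.2, the expected sum of the accepted prices is at least
$$\frac{1/4-1/16}{\ln 16}\,\mathrm{PRO}_D\ \ge\ \frac{\mathrm{PRO}_D}{15}.\qquad\square$$

### 2.3. Consistency and Robustness

Claim 2.4 makes no distributional assumption, so the algorithm tolerates misspecification.

**Corollary 2.5.** *Let $\rho\ge1$, and let $X,X'$ be independent draws from a log-concave $D$. An adversary who sees both, but not $\xi$, chooses values $x$ and advice $y$ with $X\le x\le\rho X$ and $X'\le y\le\rho X'$ coordinatewise. Then Algorithm 1 with $R=8\rho$ gains at least $\mathbf E f(x)/(8\rho\ln(8\rho))$.*

*Proof.* We have $\mathbf Ef(x\wedge y)\ge\mathrm{PRO}_D/4$ and $\mathbf Ef(y)/R\le\mathrm{PRO}_D/8$. Also $\mathbf Ef(x)\le\rho\,\mathrm{PRO}_D$. Apply Claim 2.4. □

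One can also randomize between algorithms, as Diakonikolas et al. do. Abdi et al. (2026) give a single-sample algorithm that is $2$-competitive for every matroid, product distribution, and fixed order. For $\lambda>1$, run Algorithm 1 with probability $1/\lambda$ and their algorithm otherwise. In any fixed order, the mixture is $15\lambda$-competitive on log-concave distributions and $2\lambda/(\lambda-1)$-competitive on all product distributions.

### 2.4. Sample Complexity Lower Bound for Near-Optimal Consistency

**Theorem 2.6.** *Consider the single-choice problem with $n\ge22$ and arrival order $1,\dots,n$. For every algorithm $\mathcal A$ that draws $N\le\frac14\mathrm e^{(n-2)/8}$ samples, there is a log-concave $D$ on $[0,1]^n$ with*
$$\mathrm{gain}(\mathcal A;D)\le(1-10^{-5})\,\mathrm{OPT}_D .$$

In the hard instance, the early values are never worth taking but carry information about the last one. This information is encoded by random halfspaces. Such bodies go back to Nazarov (2003) and were used for learning lower bounds by Klivans et al. (2008). The final step is Assouad's method.

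*Proof.* Let $r=n-2$, and let $\mu$ be the uniform probability measure on the unit ball $\mathbb B\subset\mathbb R^r$. Let $\eta$ be the probability that the first coordinate of a uniform unit vector exceeds $1/2$. The standard cap bound gives $\eta\le\mathrm e^{-r/8}$ (Ball, 1997). Set $M=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$.

Given unit vectors $a_1,\dots,a_M$, define
$$h_i(x)=r\left(\langle a_i,x\rangle-\tfrac12\right),\qquad C_i=\{x\in\mathbb B:h_i(x)>0\}.$$
Each cap satisfies $\mu(C_i)\le\eta$. Let $G_i$ be the set of $x\in\mathbb B$ that have $h_i(x)\in[\frac12,\frac34]$ and lie in no other cap. The sets $G_i$ are disjoint.

**Claim 2.7.** *The vectors $a_i$ can be chosen so that $\sum_i\mu(G_i)\ge10^{-3}$.*

*Proof.* Choose them independently and uniformly. One coordinate of a uniform unit vector has density $g(t)\propto(1-t^2)^{(r-3)/2}$, so $-(\ln g)'(t)=(r-3)t/(1-t^2)$. Since $r\ge20$, this is at least $r/2$ on $[\frac12,1)$ and at most $r$ on $[\frac12,\frac12+\frac2r]$. It follows that $\eta\le2g(\frac12)/r$, and that $g\ge\mathrm e^{-2}g(\frac12)$ on $[\frac12,\frac12+\frac2r]$.

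Fix $x\in\mathbb B$ with $\|x\|_2\ge1-1/r$. Such points have $\mu$-measure at least $1/2$. The condition $h_i(x)\in[\frac12,\frac34]$ says that $\langle a_i,x/\|x\|_2\rangle$ lies in a certain subinterval of $[\frac12,\frac12+\frac2r]$ of length at least $1/(4r)$. This has probability at least $\eta/(8\mathrm e^2)$. Independently, $x$ avoids the other caps with probability at least $1-M\eta\ge1/2$. Thus
$$\mathbf E\sum_i\mu(G_i)\ge\frac{M\eta}{32\mathrm e^2}\ge\frac1{128\mathrm e^2}>10^{-3}.\qquad\square$$

Fix such vectors. For $\theta\in\{0,1\}^M$, define the convex body
$$P_\theta=\{(x,y)\in\mathbb B\times[0,1]:\ y\ge h_i(x)\text{ whenever }\theta_i=1\}.$$
We measure volume by the product of $\mu$ and length. The volume of $P_\theta$ lies in $[\frac12,1]$, since the caps have total measure at most $1/2$. Draw $(x,y)$ uniformly from $P_\theta$, and let $D_\theta$ be the law of
$$\left(\frac{1+x_1}4,\ \dots,\ \frac{1+x_r}4,\ \frac58,\ y\right).$$
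This distribution is log-concave by Fact 2.1.

The first $r$ values reveal $x$ and are at most $1/2$. A strategy that accepts one of them does better by taking $5/8$ instead. We may therefore assume that a strategy chooses, given $x$, between $5/8$ and $y$.

Given $x$, the variable $y$ is uniform on an interval. Define the *penalty* at $x$ as the length of this interval times $|\mathbf E[y\mid x]-\frac58|$. The regret $\mathrm{OPT}_{D_\theta}-\mathrm{gain}(\mathcal A;D_\theta)$ equals the $\mu$-integral of the penalty times the probability of a wrong choice, divided by the volume of $P_\theta$. For $x\in G_i$ there are two cases.

- If $\theta_i=0$, the interval is $[0,1]$. The correct choice is $5/8$, and the penalty is $1/8$.
- If $\theta_i=1$, the interval is $[h,1]$ with $h\in[\frac12,\frac34]$. The correct choice is $y$, and the penalty is $(1-h)(\frac h2-\frac18)\ge\frac1{16}$.

Consequently,
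$$\mathrm{OPT}_{D_\theta}-\mathrm{gain}(\mathcal A;D_\theta)\ \ge\ \frac1{16}\sum_i\int_{G_i}\Pr_\theta[\mathcal A\text{ chooses wrongly at }x]\,d\mu(x).$$

Suppose $\theta$ and $\theta'$ differ only in coordinate $i$. The two bodies are nested and differ in volume by at most $\eta$, so $d_{\mathrm{TV}}(D_\theta,D_{\theta'})\le2\eta$. The laws of the $N$ samples are then at distance at most $2N\eta\le1/2$. At each $x\in G_i$ the correct choices under $\theta$ and $\theta'$ are opposite, so the two error probabilities sum to at least $1/2$.

Averaging over uniform $\theta$, the regret is at least $\frac1{16}\cdot\frac14\cdot10^{-3}>10^{-5}$. Some $\theta$ attains this average, and $\mathrm{OPT}_{D_\theta}\le1$. □

## 3. Combinatorial Auctions

This section proves Result 2 in a model that covers both auctions and matchings.

There are $m$ items. Each element $e\in[n]$ belongs to one buyer and uses a nonempty set $U_e\subseteq[m]$ of at most $d$ items. Buyer $i$ has a nonempty list $\mathcal C_i$ of *options*. An option is a set of her elements whose item sets are pairwise disjoint. A set $F$ is feasible if the sets $U_e$, $e\in F$, are pairwise disjoint and each buyer's part of $F$ lies in one of her options. When a buyer arrives, the values of her elements are revealed and her part of $F$ must be fixed.

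For $d=1$, the options are the clauses of the XOS valuation
$$v_i(T)=\max_{C\in\mathcal C_i}\ \sum_{e\in C:\,U_e\subseteq T}X_e .$$
With one element per buyer, the problem is hypergraph matching with edge arrivals.

The algorithm uses a deterministic, measurable offline rule $B(\cdot)$. On input $y$, it returns a feasible set of positive-weight elements with $y(B(y))\ge f(y)/\alpha$. If computation is unrestricted, we take $\alpha=1$.

**Theorem 3.1.** *There is an algorithm that draws $O\big(d\alpha^2+d^4\log(2d)\log^2(2\alpha dm)\big)$ samples and is $O(\alpha d^3\log2d)$-competitive on every log-concave $D$ on $\mathbb R^n_+$. The arrival order may depend on the values and the samples, but not on the algorithm's coins. Apart from calls to $B$, the running time is polynomial in $\alpha$ and the size of the option lists and item set.*

For XOS valuations with explicit clauses, $\alpha=2$ is achievable in polynomial time (Dobzinski et al., 2010). For hypergraph matching, greedy gives $\alpha=d$.

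We may assume $\mathrm{PRO}_D>0$. Then $f(X)>0$ almost surely, by Item 3 of Fact 2.1. The proof works with a relaxation in which each item has a separate capacity for every value scale.

**Definition 3.2** (Slots and Fractional Solutions)**.** *A slot is a pair $s=(j,\ell)\in[m]\times\mathbb Z$, with weight $w_s=2^\ell$. A fractional solution for values $x$ consists of nonnegative numbers $\lambda_{iC}$ and $u_{iCe\ell}$, for $C\in\mathcal C_i$ and $e\in C$, such that*
$$\sum_C\lambda_{iC}\le1,\qquad\sum_\ell u_{iCe\ell}\le\lambda_{iC},\qquad u_{iCe\ell}=0\ \text{ unless }\ 2^\ell\le8x_e .$$
*Its value is $\sum2^\ell u_{iCe\ell}$. Its load on slot $(j,\ell)$ is $\sum_{i,C,e:\,j\in U_e}u_{iCe\ell}$. For finitely supported capacities $\tau=(\tau_s)\ge 0$, let $\mathrm{LP}(x;\tau)$ be the largest value of a fractional solution with loads at most $\tau$.*

Section 3.1 shows that small capacities support a good fractional solution. Section 3.2 learns such capacities, and Section 3.3 allocates online within them.

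### 3.1. Small Capacities Suffice

Set $k=8d$ and $K=k^{3/2}$. Let $X^1,\dots,X^k$ be independent draws from $D$, and define
$$Y=\frac1k\sum_{a=1}^kX^a,\qquad B=B(Y),\qquad V=\mathbf E[Y(B)].$$
Since $Y\ge X^1/k$, we have
$$V\ge\mathrm{PRO}_D/(\alpha k).\tag{1}$$

An element $e\in B$ has *level* $\ell(e)=\lfloor\log_2Y_e\rfloor$ and *occupies* the slots $(j,\ell(e))$ for $j\in U_e$. Each slot $s$ has at most one occupant, whose weight $Y_e$ lies in $[w_s,2w_s)$. Let $q_s$ be the probability that $s$ is occupied. Each element occupies at most $d$ slots, so
$$\sum_sw_sq_s\le dV.\tag{2}$$

Say that $\tau$ *serves* $s$ if $\tau_s\ge\min(1,K\sqrt{q_s})$. For fixed $\tau$, let $\mathrm{loss}(\tau)$ be the expected $Y$-weight of the elements of $B$ that occupy an unserved slot.

**Lemma 3.3** (Spreading)**.** *For every fixed $\tau$,*
$$\mathbf E_{X\sim D}\,\mathrm{LP}(X;\tau)\ \ge\ \tfrac12\left(\tfrac58V-\mathrm{loss}(\tau)\right).$$

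We prune $B$ and take its conditional expectation given $X^1$. Posteriors of offline solutions also guide the algorithms of Kesselheim et al. (2026). Here the solution belongs to the average of several independent inputs. Log-concavity keeps it valuable for each of them, while independence prevents most of them from predicting it.

*Proof.* Let $z_s(x)=\Pr[s\text{ is occupied}\mid X^1=x]$. Say that copy $a$ *predicts* $s$ if $z_s(X^a)>K\sqrt{q_s}$. Since $\mathbf Ez_s(X^a)=q_s$, Markov's inequality bounds the probability of this event by $\sqrt{q_s}/K$. The events for different copies are independent. Hence
$$\Pr[\text{at least two copies predict }s]\le\binom k2\frac{q_s}{K^2}\le\frac{q_s}{2k}.\tag{3}$$

Delete four types of elements from $B$. We bound the expected $Y$-weight of each type.

1. *Elements with $X^1_e<Y_e/8$.* Given $Y$, the set $B$ is fixed and $X^1_e$ is nonnegative and log-concave. By symmetry its conditional mean is $Y_e$. Item 3 of Fact 2.1 bounds the expected weight by $V/8$.

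2. *Elements occupying a slot predicted by at least two copies.* By (3) and (2), the expected weight is at most $\sum_s2w_s\cdot q_s/(2k)\le dV/k=V/8$.

3. *Elements not of type 2 that occupy a slot predicted by copy $1$.* Let $W_a$ be the weight of the set defined in the same way for copy $a$. An element not of type 2 has at most $d$ slots, each predicted by at most one copy. Thus $\sum_aW_a\le d\,Y(B)$. Permuting the copies leaves $Y$ and $B$ unchanged, so the $W_a$ have equal expectations. Hence $\mathbf EW_1\le dV/k=V/8$.

4. *Elements occupying an unserved slot.* Their expected weight is $\mathrm{loss}(\tau)$.

The remaining set $B^\circ$ satisfies $\mathbf E[Y(B^\circ)]\ge\frac58V-\mathrm{loss}(\tau)$.

For each buyer $i$, take the first option $C$ containing her part of $B^\circ$. Set $\lambda_{iC}=1$, set $u_{iCe\ell(e)}=1$ for each $e$ in that part, and set her other variables to zero. Every $e\in B^\circ$ has $2^{\ell(e)}\le Y_e\le8X^1_e$. So this is a fractional solution for $X^1$, and its value is at least $Y(B^\circ)/2$.

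Now take the conditional expectation of $(\lambda,u)$ given $X^1$. Once $X^1$ is fixed, the constraints of Definition 3.2 are linear, so the result is again a fractional solution for $X^1$. Its expected value is unchanged. Its load on a slot $s$ is zero if $s$ is unserved or predicted by copy $1$. Otherwise the load is at most
$$z_s(X^1)\le\min(1,K\sqrt{q_s})\le\tau_s.\qquad\square$$

### 3.2. Learning the Capacities

With $\kappa$ from Fact 2.1, set
$$H=96\kappa\alpha^2,\qquad L=1+\log_2(64dmH),\qquad N=\lceil H+8K^2L^2\ln(16d)\rceil .$$
Use $kN$ samples to form $N$ independent copies of $Y$, and apply the rule $B(\cdot)$ to each. Let $\hat V$ be the average weight of the $N$ solutions, and let $\hat q_s$ be the fraction of them in which $s$ is occupied. Define
$$\hat p_j=\frac{\hat V}m+\sum_\ell2^\ell\hat q_{(j,\ell)} .$$
The sum is an empirical version of the expected-contribution prices of Feldman, Gravin, and Lucier (2015). Call the slot $(j,\ell)$ *open* if $\hat p_j/(64d)\le2^\ell\le H\hat V$, and set
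$$\tau_s=\begin{cases}\min\left(1,\ K\sqrt{2\hat q_s}+1/L\right)&\text{if }s\text{ is open},\\[2pt]0&\text{otherwise}.\end{cases}\tag{4}$$

**Lemma 3.4.** *Let $\Gamma=22+4\log_2d$. Almost surely $\sum_\ell\tau_{(j,\ell)}\le\Gamma$ for every item $j$. Moreover, $\mathbf E[\mathrm{loss}(\tau)]\le V/4$.*

*Proof.* Fix $j$. Since $\hat p_j\ge\hat V/m>0$, item $j$ has at most $L$ open slots. The terms $1/L$ therefore contribute at most $1$ in total. At most $1+\log_2(128dK^2)=17+4\log_2d$ open slots have $2^\ell<2K^2\hat p_j$, and each has capacity at most $1$. For the other slots we use $\hat q_{(j,\ell)}\le\hat p_j/2^\ell$. Their square-root terms sum to at most $\sum_{t\ge0}2^{-t/2}<4$. This proves the first statement.

For the second, take $(Y,B)$ independent of the samples. An element $e\in B$ can occupy an unserved slot $s=(j,\ell)$ in three ways.

*The level is too low:* $2^\ell<\hat p_j/(64d)$. Then $Y_e<\hat p_j/(32d)$. Each item is used by at most one element of $B$, and (2) gives $\mathbf E\sum_j\hat p_j\le V+dV\le2dV$. The expected weight of these elements is at most $V/16$.

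*The level is too high:* $2^\ell>H\hat V$. Then $Y(B)>H\hat V$. The vector $Y$ is log-concave, so Fact 2.1 gives
$$\mathbf E[Y(B)^2]\le\mathbf E[f(Y)^2]\le\kappa\alpha^2V^2 .$$
By Chebyshev's inequality, $\Pr[\hat V<V/2]\le4\kappa\alpha^2/N$. The expected weight of these elements is at most
$$V\Pr[\hat V<V/2]+\mathbf E\big[Y(B)\mathbf 1\{Y(B)>HV/2\}\big]\le\frac{4\kappa\alpha^2}NV+\frac{2\kappa\alpha^2}HV\le\frac V{16}.$$

*The slot is open but unserved.* Then $K\sqrt{2\hat q_s}+1/L<K\sqrt{q_s}$. This forces both $q_s>(KL)^{-2}$ and $\hat q_s<q_s/2$. For a slot with $q_s>(KL)^{-2}$, the Chernoff bound gives
$$\Pr[\hat q_s<q_s/2]\le\exp(-Nq_s/8)\le\frac1{16d}.$$
This event is independent of $B$. By (2), the expected weight of these elements is at most $\sum_s2w_sq_s/(16d)\le V/8$.

The three bounds sum to $V/4$. □

### 3.3. Allocating Online

All users of a slot receive the same value per unit of it. This lets us finish with a standard combination of greedy allocation and randomized rounding, with no further distributional assumption.

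> **Algorithm 2** Allocation within learned capacities
>
> **Input:** the capacities $\tau$ of (4), and online values $x$
>
> Set $\gamma=1/(2d\Gamma)$. When buyer $i$ arrives:
>
> 1. Choose her variables $(\lambda_i,u_i)$ to maximize their value, subject to Definition 3.2 and the residual slot capacities. Subtract their loads from the residual capacities.
> 2. Draw option $C$ with probability $\gamma\lambda_{iC}$, and no option with the remaining probability.
> 3. If $C$ was drawn, *request* each $e\in C$ with probability $\sum_\ell u_{iCe\ell}/\lambda_{iC}$.
> 4. Accept each requested element that shares no item with a request of an earlier buyer.

**Lemma 3.5.** *Fix $x$, an arrival order, and capacities with $\sum_\ell\tau_{(j,\ell)}\le\Gamma$ for all $j$. Algorithm 2 accepts a feasible set of expected value at least*
$$\frac{\mathrm{LP}(x;\tau)}{32\,d(d+1)\Gamma}.$$

*Proof.* Each buyer's accepted elements lie in one option, and Step 4 prevents conflicts between buyers. So the accepted set is feasible.

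The fractional solution $(\lambda,u)$ built in Step 1 does not depend on the coins. Let $G$ be its value. Let $\theta_s\in[0,1]$ be the fraction of $\tau_s$ that it uses in the end, with $\theta_s=1$ if $\tau_s=0$. Each element uses at most $d$ items, so $\sum_sw_s\theta_s\tau_s\le dG$.

Let $(\lambda^*,u^*)$ attain $\mathrm{LP}(x;\tau)$, and define
$$u'_{iCe\ell}=u^*_{iCe\ell}\cdot\min_{j\in U_e}\big(1-\theta_{(j,\ell)}\big).$$
The load of $u'$ on $s$ is at most $(1-\theta_s)\tau_s$, the final residual capacity. Hence each buyer's part of $(\lambda^*,u')$ was available to her in Step 1, and $G$ is at least the value of $u'$. Using $\min_j(1-\theta_{(j,\ell)})\ge1-\sum_j\theta_{(j,\ell)}$, we get
$$G\ \ge\ \mathrm{LP}(x;\tau)-\sum_sw_s\theta_s\tau_s\ \ge\ \mathrm{LP}(x;\tau)-dG .$$
Thus $G\ge\mathrm{LP}(x;\tau)/(d+1)$.

An element $e$ of buyer $i$ is requested with probability $\gamma\sum_{C,\ell}u_{iCe\ell}$. The expected number of requests that use a given item is therefore at most $\gamma\Gamma=1/(2d)$. Different buyers use independent coins. By a union bound over $U_e$, a requested element is accepted with conditional probability at least $1/2$. Finally, $x_e\ge2^\ell/8$ whenever $u_{iCe\ell}>0$. The expected accepted value is at least $\gamma G/16=G/(32d\Gamma)$. □

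*Proof of Theorem 3.1.* Compute $\tau$ by (4) and run Algorithm 2. The capacities are independent of the input $X$, so Lemmas 3.3 and 3.4 give
$$\mathbf E\,\mathrm{LP}(X;\tau)\ge\tfrac12\left(\tfrac58-\tfrac14\right)V=\tfrac3{16}V .$$
Condition on $X$, the samples, and the order, and apply Lemma 3.5. Together with (1), this yields
$$\mathrm{gain}(\mathcal A;D)\ \ge\ \frac{3\,\mathrm{PRO}_D}{4096\,\alpha\,d^2(d+1)\,\Gamma}.$$
The number of samples is $kN$, which is within the stated bound. The algorithm calls $B(\cdot)$ a total of $N$ times. It then solves one linear program per buyer, involving at most $mL$ open slots. □

## 4. Necessity of the Assumptions

*Proof of Observation 1.1.* (a) The elements arrive in blocks $b=1,\dots,s$. Block $b$ has $2^{2^b-b}$ elements, so $n\le2^{2^s}$. Let $t_b=2^b\ln2$.

Independently draw a standard exponential $Z$ and an integer $J\in\{0,\dots,s\}$ with $\Pr[J\ge b]=2^{-b}$. In each block $b\le J$, mark one uniformly random element. In block $b$, a marked element has value $t_b+Z$ and every unmarked element has value $Z\bmod t_b$.

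An element of block $b$ is marked with probability $\exp(-t_b)$. By memorylessness, $t_b+Z$ and $Z\bmod t_b$ are distributed as a standard exponential conditioned to lie above and below $t_b$, respectively. Every coordinate is therefore a standard exponential.

The prophet gains at least $\mathbf E[t_J\mathbf 1\{J\ge1\}]=(s+1)(\ln2)/2$. An element of block $b$ is worth at most $Z+t_b\mathbf 1\{J\ge b\}$. The second term is a martingale in $b$ with mean $\ln2$, even if $Z$ and the marks of the first $b$ blocks are revealed at step $b$. Optional stopping gives $\mathrm{OPT}_D\le1+\ln2$. The ratio is $\Omega(s)=\Omega(\log\log n)$.

(b) We adapt an example of Babaioff et al. (2007). For $s\ge2$, take $\lceil\exp(s^2)\rceil$ disjoint groups of $s$ elements. A set is feasible if it lies within one group. The values are independent standard exponentials conditioned on $[0,s]$.

Each value is at least $s/2$ with probability at least $\mathrm e^{-s/2}-\mathrm e^{-s}\ge\mathrm e^{-s}$. With probability at least $1-1/\mathrm e$, some group consists entirely of such values. Hence $\mathrm{PRO}_D\ge s^2/4$. An online strategy gains at most $s$ from its first accepted element. It is then confined to the unseen elements of that group, each of mean at most $1$. So $\mathrm{OPT}_D\le2s$, and the ratio is at least $s/8=\Omega(\sqrt{\log n})$. □
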